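# Optimal Rates for Planning with Adaptive Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner can spend the same effort on every decision, or it can search longer when the decision is close. We determine how much the second option saves, up to constant factors, in discounted stochastic search trees with independent rewards of bounded density. The answer depends on one exponent $\alpha\in(0,1)$, set by the discount factor and the transition probabilities. Regret $\epsilon$ requires a fixed budget of order $\epsilon^{-\beta}$, where $\beta=\alpha/(2-\alpha)$. With adaptive lookahead, the average cost is of order $\epsilon^{1/2-\beta}$ for $\alpha>2/3$ and at most polylogarithmic for $1/2\le\alpha\le2/3$. For $\alpha<1/2$, exactly optimal play has bounded average cost. Our algorithms use neither an approximation of the optimal value nor the reward distributions. The matching lower bounds apply to all planners, including those that know these distributions.

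## 1 Introduction

Multi-step lookahead improves the guarantees of policy iteration (Efroni et al. 2018) and drives the strongest game-playing agents (Silver et al. 2018). Usually the amount of search, a depth or a number of simulations, is set in advance.

Rosenberg et al. (2023) argued that deep search is needed in only a few states. Their algorithms TLPI and QLPI locate these states using an approximation of the optimal value. They asked whether an adaptive horizon can always beat the best fixed one, and whether it can be chosen without such prior knowledge. They also suggested expanding only the promising nodes. Behind these questions lies a quantitative one: how little search suffices for a given decision quality, and how should it be divided among states?

We answer this question for search trees with independent random rewards. Table 1 gives the rates. The adaptive cost is always of smaller order than the square root of the best fixed budget, and it has two phase transitions.

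| Branching exponent | Best fixed budget | Best average cost with adaptive lookahead |
|---|---|---|
| $0<\alpha<1/2$ | $\epsilon^{-\beta}$ | $1$, even for $\epsilon=0$ |
| $\alpha=1/2$ | $\epsilon^{-1/3}$ | $\log\log(1/\epsilon)$ |
| $1/2<\alpha<2/3$ | $\epsilon^{-\beta}$ | $(\log(1/\epsilon))^{2-1/\alpha}$ |
| $\alpha=2/3$ | $\epsilon^{-1/2}$ | $(\log(1/\epsilon))^{3/2}$ |
| $2/3<\alpha<1$ | $\epsilon^{-\beta}$ | $\epsilon^{1/2-\beta}$ |

*Table 1: Node expansions per decision for regret $\epsilon$, up to constant factors as $\epsilon\to0$. The upper bounds hold in every smooth tree and the lower bounds in every homogeneous tree (Definition 2.1).*

In the worst case, the exponent of $1/\epsilon$ in the cost of online planning grows with the effective horizon (Kearns, Mansour, and Ng 2002; Belomestny 2026). Optimistic planning (Buşoniu and Munos 2012) has instance-dependent guarantees in our access model. It relies on certified bounds, which converge too slowly to give the last three rows of Table 1. Planners that only sample transitions also adapt to the instance (Grill, Valko, and Munos 2016; Jonsson et al. 2020), but are limited by the Monte Carlo cost $\delta^{-2}$ for value accuracy $\delta$. We obtain $\delta^{-2\beta}$ with $\beta<1$. The classical analyses of search on random trees concern deterministic, undiscounted problems (Karp and Pearl 1983; Pemantle 2009).

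Several ingredients come from earlier work. The benefit of sequential stopping for a single noisy comparison is classical (Chernoff 1961), and our outer loop is action elimination (Even-Dar, Mannor, and Mansour 2006). Farahmand (2011) showed that rare near-ties make regret smaller than value error. The bounded-density model is that of Beier and Vöcking (2006). We remove bias by the method of Rhee and Glynn (2015). Related multilevel estimators treat maxima of expectations (Giles and Goda 2019) and nestings of fixed depth (Syed and Wang 2023).

We make three contributions. First, we construct an unbiased estimator of the infinite-horizon optimal value that beats the Monte Carlo rate for every discount factor. Second, we turn it into planners that attain every entry of Table 1 without a prior value estimate. Third, we bound from below the fraction of decisions on which any planner must search for long, which shows that every entry is optimal.

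## 2 Preliminaries

Consider an MDP with discount $\gamma\in(0,1)$, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, and at most $K$ successors per state-action pair. Write $H=1/(1-\gamma)$. Let $V^\star,Q^\star,\pi^\star$ be the optimal values and policy, and define
$$\Delta(s,a)=V^\star(s)-Q^\star(s,a),\qquad \mathrm{gap}(s)=\min_{a\ne b}|Q^\star(s,a)-Q^\star(s,b)|.$$

We call $\alpha\in(0,1)$ a *branching exponent* if
$$\sum_{u}\big(\gamma P(u\mid s,a)\big)^\alpha\le1\quad\text{for all }(s,a).\tag{1}$$
For $K\ge2$, concavity shows that $\log K/\log(K/\gamma)$ is one. In a deterministic MDP, every $\alpha\in(0,1)$ is one. We set
$$\beta=\frac{\alpha}{2-\alpha},\qquad \mu=\frac{\alpha}{1-\alpha},\qquad\text{so that }\ \mu(1-\beta)=2\beta.$$

**Definition 2.1.** The MDP is a *smooth tree* if every state is reached from the root $s_0$ by a unique sequence of actions and outcomes, and the rewards are independent random variables with densities at most $\phi$. The transition probabilities are nonrandom and otherwise arbitrary.

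A smooth tree is *homogeneous* if its rewards are identically distributed and every $(s,a)$ has the same vector of $K\ge2$ positive transition probabilities. In that case, $\alpha$ denotes the exponent giving equality in (1).

The rewards are drawn once, before planning begins. Unspecified constants may depend on $\gamma,A,K,\alpha,\phi$. In lower bounds they may also depend on the reward law and the transition vector.

### 2.1 Planners and their cost

**Definition 2.2.** *Expanding* a state reveals its rewards, successors and transition probabilities. A *planner* repeatedly expands $s_0$ or a successor of an expanded state, possibly using random coins. After $T$ expansions it returns an action $\hat a$. Its *regret* is $\mathbb E\,\Delta(s_0,\hat a)$ and its *average cost* is $\mathbb E\,T$. It has *fixed budget* $N$ if $T\le N$ always.

Every fixed-horizon search, exhaustive or pruned, has a fixed budget.

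For a descendant $u$ of $s$, the *weight* $w(s,u)$ is the product of the factors $\gamma P$ along the path from $s$ to $u$. A *policy subtree* keeps one action, with all its successors, at each internal state. By (1) and induction, $\sum w^\alpha\le1$ over any set of its states in which none is an ancestor of another. This gives two facts about finite policy subtrees.

- **(W1)** If all leaves have weight at most $\tau$, their total weight is at most $\tau^{1-\alpha}$.
- **(W2)** If all internal states have weight above $\tau\le1$, the subtree has $O(\tau^{-\alpha})$ states.

For (W2), apply the inequality to the states with weights in $(\gamma^{i+1},\gamma^i]$ and sum over $i$.

## 3 Motivating Example

**Example 3.1 (Coin-flip tree).** Every action has two equally likely successors, and rewards are uniform on $[0,1]$. Here $\alpha=\log2/\log(2/\gamma)$.

The following calculation is heuristic. Suppose the optimal actions below the root were known. Searching to depth $h$ would then cost about $2^h$. The unseen rewards can change an action value by order $\gamma^h$. Being independent, they typically move it from its mean by only $(\gamma/\sqrt2)^h$.

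Two action values lie within $\delta$ of each other with probability about $\delta$. After depth $h$, a fraction $\gamma^h$ of the decisions is therefore uncertified, and a fraction $(\gamma/\sqrt2)^h$ is in real doubt. Continuing in the uncertified cases costs $\sum_h(2\gamma)^h$ on average. Continuing in the doubtful cases costs $\sum_h(\sqrt2\gamma)^h$. These series converge exactly when $\alpha<1/2$ and $\alpha<2/3$, respectively.

There are two obstacles to making this an algorithm. The optimal actions below the root are unknown, and finding each is another planning problem. The means of the unseen values are also unknown, so errors at the leaves need not cancel. We next show that each obstacle costs only a constant factor.

## 4 Gap-Based Adaptive Lookahead

A search visits a state partly because its value is high, so visited states are not typical. We therefore measure cost in a norm that allows for this selection.

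**Definition 4.1.** Fix $q\ge1$. For $X\ge0$ determined by the rewards in the subtree of $s$, let
$$\|X\|_s=\sup_f\left(\frac{\mathbb E[X^qf(V^\star(s))]}{\mathbb E[f(V^\star(s))]}\right)^{1/q},$$
where $f\ge0$ ranges over bounded nondecreasing functions with positive denominator.

This is a supremum of $L^q$ norms, one of which is the ordinary $L^q$ norm. We need $q>1$ only for the fixed-budget planner, and constants may depend on $q$. The *cost* of a subroutine means its expected number of expansions given the rewards, counting repetitions.

**Lemma 4.2.** For each successor $u$ of $s$, let $X_u\ge0$ be determined by the subtree of $u$. Let $X_a$ be the sum of $X_u$ over the successors of $(s,a)$. Suppose the corresponding sum of $\|X_u\|_u$ is at most $B$ for every $a$. Then
$$\|X_{\pi^\star(s)}\|_s\le B,\qquad \Big\|\sum_aX_a\Big\|_s\le AB,\qquad \Big\|\mathbf 1\{\mathrm{gap}(s)\le\delta\}\sum_aX_a\Big\|_s\le A(A^2\phi\delta)^{1/q}B.$$

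The first inequality loses no constant, so it can be iterated to any depth. Complete proofs are in Appendix A.

### 4.1 Pruned Lookahead

Our first routine is a branch-and-bound search that deepens according to weight, in the spirit of optimistic planning.

> **Algorithm 1: Prune$(s,\tau)$**, for $\tau=\gamma^k$ with $k\ge1$
>
> Start with the single leaf $s$. For $i=1,\dots,k$:
> 1. Expand every leaf $u$ with $w(s,u)>\gamma^i$.
> 2. Give the leaves value $0$, and back up action values $L(y,a)$.
> 3. At each internal state $y\ne s$, delete every action $a$, with its subtree, for which
> $$L(y,a)+H\big(\gamma^i/w(s,y)\big)^{1-\alpha}<\max_bL(y,b).$$
>
> Return the remaining tree and $L(s,\cdot)$.

**Theorem 4.3.** Prune retains every optimal action at every remaining internal state. Its leaves have weight at most $\tau$, and $|L(s,a)-Q^\star(s,a)|\le H\tau^{1-\alpha}$ for all $a$. In a smooth tree, its cost has norm $O(\tau^{-\alpha})$. If $\|X_u\|_u\le B$ for all $u$, then
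$$\Big\|\sum_{u\text{ a leaf}}X_u\Big\|_s=O(B\tau^{-\alpha}).\tag{2}$$

*Proof sketch.* A suboptimal action survives only at a near-tie. The tolerance shrinks geometrically from the leaves toward the root, so the factors from Lemma 4.2 have a bounded product. See Appendix A.2.

Thus certified accuracy $\delta\le H$ costs $O(\delta^{-\mu})$. In Example 3.1 with $\gamma=0.9$, this exponent is about $6.6$.

### 4.2 Unbiased Lookahead

To make errors cancel, we use unbiased estimates. The routine Est$(s,v)$ takes a target variance $v$. Define
$$\mathrm{Back}(s,a,v)=r(s,a)+\sum_u w(s,u)\,\mathrm{Est}\big(u,\;v\,w(s,u)^{\alpha-2}\big),$$
where $u$ ranges over the successors of $(s,a)$. All calls use independent coins. Set $\eta=(1-\alpha)\beta$, $\rho=2^{-(1+\beta)/2}$ and $\rho_j=(1-\rho)\rho^j$ for $j\ge0$. The small constants $c_1,v_0,v_1$ are chosen in Appendix A.3.

> **Algorithm 2: Est$(s,v)$**
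>
> 1. If $v>v_0$, use Prune to find $L$ within $\sqrt{v_1}$ of $V^\star(s)$. With probability $\zeta=2v_1/v$, return $L+(\mathrm{Est}(s,v_1)-L)/\zeta$. With the remaining probability, return $L$.
> 2. Use Prune to estimate every $Q^\star(s,a)$ within $v^\eta$. If some action $a$ leads all others by more than $2v^\eta$, return $\mathrm{Back}(s,a,v)$.
> 3. Draw $J$ with $\mathbb P(J=j)=\rho_j$, and return $M_0+(M_{J+1}-M_J)/\rho_J$. Each occurrence of $M_j$ is a fresh evaluation of $\max_a\mathrm{Back}(s,a,c_12^{-j}v)$.

**Theorem 4.4.** In a smooth tree, for almost every realization of the rewards, Est$(s,v)$ terminates almost surely, has mean $V^\star(s)$, and has variance at most $v$. Its cost has norm $O(1+v^{-\beta})$.

*Proof sketch.* By (1), Back preserves both the variance bound $v$ and the cost bound $v^{-\beta}$. Step 3 loses a constant factor, but only at near-ties. Step 1 gains a constant factor because $\beta<1$, and this gain closes the recursion. See Appendix A.3.

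In the same example, the exponent for accuracy falls from $6.6$ to $2\beta\approx1.53$.

The middle rows of Table 1 also require the right dependence on confidence. Repeating Est and taking a median would multiply the cost by $\ell$ for failure probability $e^{-\ell}$. The next result reduces this factor to $\ell^\beta$.

**Theorem 4.5.** In a smooth tree, there is a routine Conf$(s,g,\ell)$, for $0<g<H$ and $\ell\ge1$, whose error in estimating $V^\star(s)$ exceeds $g$ with probability at most $e^{-\ell}$, given the rewards. Its cost has norm
$$O\big(\min\{g^{-\mu},(\ell/g^2)^\beta\}\big).$$

The construction and proof are in Appendix A.4.

### 4.3 Choosing the Lookahead

Let $g_0=(1-\gamma)/(8A^3\phi)$ and $g_k=2^{-k}g_0$. Let $m\ge0$ be least with $g_m\le\sqrt\epsilon$, and set $\ell_k=\log(4AK)+3(m-k)$.

> **Algorithm 3: Gap-based lookahead at state $s$**
>
> All actions start active. For $k=0,\dots,m$:
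> 1. Estimate $V^\star(u)$ within $g_k$ for every successor $u$ of $s$. Use Prune if $k=0$, and Conf$(u,g_k,\ell_k)$ otherwise.
> 2. Back up these estimates. Deactivate every action more than $2g_k$ below the best active one.
> 3. If one action remains or $k=m$, return an active action.

**Theorem 4.6.** In every smooth tree, the following hold.

1. Algorithm 3 has regret $O(\epsilon)$, and its average cost is at most a constant times the last column of Table 1. For $\alpha<1/2$, taking $m=\infty$ and using Prune throughout gives zero regret at finite average cost.
2. If the algorithm is run at every state visited, the same bounds hold for the expected loss in discounted return and the expected discounted number of expansions.
3. A variant with fixed budget $O(\epsilon^{-\beta})$ has regret $O(\epsilon)$.

*Proof sketch.* Stage $k$ is reached with probability $O(g_k)$. The average cost is therefore
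$$O\Big(\sum_{k=0}^m\min\big\{g_k^{1-\mu},\;\ell_k^\beta g_k^{1-2\beta}\big\}\Big).\tag{3}$$
The two thresholds are $\mu=1$ and $2\beta=1$. See Appendix A.5.

In Example 3.1 with $\gamma=0.9$, the fixed budget is about $\epsilon^{-0.77}$ and the adaptive cost about $\epsilon^{-0.27}$. In deterministic smooth trees, optimal play has bounded average cost for every $\gamma<1$.

## 5 Lower Bounds

QLPI takes as input the fractions of states that receive each amount of lookahead. The next theorem shows how large such fractions must be.

**Theorem 5.1.** For every homogeneous tree there are $c,C>0$ with the following property. Every planner with regret at most $\epsilon$ satisfies
$$\mathbb P(T>n)\ \ge\ c\,n^{-1/(2\beta)}\sqrt{\min\big\{n,\ \log(n^{-1/\beta}/\epsilon)\big\}}$$
for all integers $C\le n\le c\,\epsilon^{-\beta}$. The planner may know the reward law.

*Proof sketch.* On a near-tie, we slightly improve the unseen subtrees below a rejected action, as in Chatterjee's (2019) method for fluctuation lower bounds. Only $O(n)$ subtrees are relevant, by Theorem 4.3. The change therefore has a controlled likelihood ratio, yet it makes the chosen action wrong. See Appendix A.6.

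**Corollary 5.2.** In every homogeneous tree, all entries of Table 1 are optimal up to constants. Zero regret is attainable at finite average cost if and only if $\alpha<1/2$.

*Proof.* The theorem forces any fixed budget to be $\Omega(\epsilon^{-\beta})$. For the average cost, use $\mathbb E\,T=\sum_n\mathbb P(T>n)$ and put $\ell=\log(1/\epsilon)$.

For $C\le n\le\ell/2$ the summand is $\Omega(n^{1-1/\alpha})$, which gives the first three rows. If $\alpha=2/3$, it is $\Omega(\sqrt\ell/n)$ for $\ell\le n\le\epsilon^{-\beta/2}$, which gives the fourth. The terms with $n$ of order $\epsilon^{-\beta}$ give the fifth. Letting $\epsilon\to0$ and using Theorem 4.6 proves the last claim. ∎

## 6 Discussion

In homogeneous trees, both questions of Rosenberg et al. (2023) have a positive answer once the search may be selective. For small target regret, adaptive lookahead outperforms every fixed-budget planner. It needs no prior value estimate, and knowing the reward law improves its cost by at most a constant factor.

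The results have limits. They concern the cost of online decisions, and do not bound the number of policy iteration steps. The algorithms use $\alpha$ and the density bound $\phi$. Our constants grow at least exponentially with the effective horizon, so the rates are statements about small $\epsilon$ at fixed $\gamma$.

The cost analysis also uses independence between subtrees. Extending it to MDPs with cycles and shared successors is the main question left open.

## References

- Beier, R.; and Vöcking, B. 2006. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*
- Belomestny, D. 2026. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.
- Buşoniu, L.; and Munos, R. 2012. Optimistic planning for Markov decision processes. *AISTATS*.
- Chatterjee, S. 2019. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*
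- Chernoff, H. 1961. Sequential tests for the mean of a normal distribution. *Fourth Berkeley Symposium*.
- Devroye, L.; Lerasle, M.; Lugosi, G.; and Oliveira, R. I. 2016. Sub-Gaussian mean estimators. *Ann. Statist.*
- Efroni, Y.; Dalal, G.; Scherrer, B.; and Mannor, S. 2018. Beyond the one-step greedy approach in reinforcement learning. *ICML*.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Farahmand, A.-m. 2011. Action-gap phenomenon in reinforcement learning. *NeurIPS*.
- Giles, M. B.; and Goda, T. 2019. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Stat. Comput.*
- Grill, J.-B.; Valko, M.; and Munos, R. 2016. Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. *NeurIPS*.
- Jonsson, A.; et al. 2020. Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*.
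- Karp, R. M.; and Pearl, J. 1983. Searching for an optimal path in a tree with random costs. *Artif. Intell.*
- Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.*
- Pemantle, R. 2009. Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.*
- Rhee, C.-H.; and Glynn, P. W. 2015. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- Rosenberg, A.; Hallak, A.; Mannor, S.; Chechik, G.; and Dalal, G. 2023. Planning and learning with adaptive lookahead. *AAAI*. arXiv:2201.12403.
- Silver, D.; et al. 2018. A general reinforcement learning algorithm that masters chess, shogi, and Go through self-play. *Science*.
- Syed, Y.; and Wang, G. 2023. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.

## A Proofs

### A.1 Proof of Lemma 4.2

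Write $Q_a=Q^\star(s,a)$, $V=V^\star(s)$ and $R_a=\max_{b\ne a}Q_b$. Ties have probability zero.

Let $F\ge0$ be a bounded function of $(Q_b)_b$ that is nondecreasing in $Q_a$. For a successor $u$ of $(s,a)$, condition on the rewards outside the subtree of $u$. Then $F$ is a nondecreasing function of $V^\star(u)$, so independence gives $\mathbb E[X_u^qF]\le\|X_u\|_u^q\,\mathbb EF$. Minkowski's inequality under the measure $F\,d\mathbb P$ yields
$$\mathbb E[X_a^qF]\le B^q\,\mathbb EF.\tag{4}$$

Taking $F=\mathbf 1\{Q_a>R_a\}f(V)$ and summing over $a$ proves the first inequality. Taking $F=f(V)$ and using the triangle inequality proves the second.

The event $\{\mathrm{gap}(s)\le\delta\}$ is the union of the events $E_{bb'}=\{Q_{b'}-\delta\le Q_b\le Q_{b'}\}$ over $b\ne b'$. On $E_{bb'}$ we have $V=R_b$. Given all rewards except $r(s,b)$, this event has probability at most $\phi\delta$, while $X_a$ and $R_b$ are fixed. By (4) and $R_b\le V$,
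$$\mathbb E[\mathbf 1_{E_{bb'}}X_a^qf(V)]\le\phi\delta\,\mathbb E[X_a^qf(R_b)]\le\phi\delta B^q\,\mathbb Ef(V).$$
Sum over $b,b'$, take $q$-th roots, and sum over $a$. ∎

### A.2 Proof of Theorem 4.3

**Bounding the error.** By induction, all leaves have weight at most $\gamma^i$ after round $i$. Assume that earlier rounds retained the optimal actions, and set $e_y=H(\gamma^i/w(s,y))^{1-\alpha}$.

For a retained action $a$ at $y$, the current tree contains the policy subtree that takes $a$ and then acts optimally. By (W1),
$$L(y,a)\le Q^\star(y,a)\le L(y,a)+e_y.$$
Hence round $i$ also retains the optimal actions. Every survivor at $y\ne s$ satisfies
$$Q^\star(y,a)\ge L(y,a)\ge L(y,\pi^\star(y))-e_y\ge V^\star(y)-2e_y.$$

**Bounding the cost.** Let $\delta_y=2H(\tau/w(s,y))^{1-\alpha}$. Put $Y_y=X_y$ at the first state of weight at most $\tau$ on each path. At states $y\ne s$ of greater weight, put
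$$Y_y=\sum_{a:\,\Delta(y,a)\le\delta_y}\ \sum_{u\text{ successor of }(y,a)}Y_u.$$
The sum in (2) is at most the sum of $Y_u$ over the successors of $s$.

A suboptimal action contributes to $Y_y$ only if $\mathrm{gap}(y)\le\delta_y$. Lemma 4.2 therefore gives
$$\|Y_y\|_y\le(1+C\delta_y^{1/q})\max_a\sum_{u\text{ successor of }(y,a)}\|Y_u\|_u.$$
Along any path, $\delta_y\le2H$, and $\delta_y$ decreases geometrically toward the root. The product of the factors $1+C\delta_y^{1/q}$ is thus bounded by a constant.

Unroll this recursion and use the second inequality of Lemma 4.2 at $s$. The norm in (2) is at most $O(B)$ times the largest number of leaves of a policy subtree cut at weight $\tau$. Now (W2) proves (2).

The states expanded in round $i+1$ are leaves after round $i$. Applying (2) with $X_u=1$ and summing $O(\gamma^{-i\alpha})$ over the rounds bounds the cost. ∎

### A.3 Proof of Theorem 4.4

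First truncate the recursion, so that calls at nesting depth $n$ return $V^\star$ at no cost. We prove the bounds by induction on $n$, with constants independent of $n$. We will take $v_0\le1$ and $v_1=8^{-1/(1-\beta)}v_0$, so that $\zeta\le1$.

**Bounding the variance.** Fix the rewards. By induction, Back$(s,a,v)$ has mean $Q^\star(s,a)$ and variance at most $\sum_u w^2\,vw^{\alpha-2}\le v$. Step 2 only selects the optimal action, so its output has the required mean and variance.

The output of Step 1 is unbiased, and its variance is at most
$$\mathbb E(\mathrm{Est}(s,v_1)-L)^2/\zeta\le2v_1/\zeta=v.$$

In Step 3, $\mathbb E(M_j-V^\star(s))^2\le Ac_12^{-j}v$. The mean of the output telescopes to $\lim_j\mathbb EM_j=V^\star(s)$. Its variance is at most
$$Ac_1v\Big(1+3\sum_j2^{-j}/\rho_j\Big).$$
The series converges because $\rho>1/2$. Choose $c_1\le1$ so that this bound is at most $v$.

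**Bounding the cost.** Let $c_0$ bound the cost norm of Prune in Step 1. We claim that, for suitable $v_0$ and $\Lambda$, the cost norm of Est$(s,v)$ is at most
$$\begin{cases}\Lambda v^{-\beta}\big(2-(v/v_0)^{\eta/q}\big),&v\le v_0,\\[2pt] c_0+\tfrac12\Lambda v^{-\beta},&v>v_0.\end{cases}\tag{5}$$

For $v>v_0$, induction gives the bound
$$c_0+2\zeta\Lambda v_1^{-\beta}=c_0+4(v_1/v)^{1-\beta}\Lambda v^{-\beta}\le c_0+\tfrac12\Lambda v^{-\beta}.$$

For $v\le v_0$, put $x=(v/v_0)^{\eta/q}$ and $\kappa=\min\{3/2,\gamma^{-\eta/q}\}>1$. There are three contributions.

- The call to Prune costs $O(v^{-\eta\mu})=O(v^{\eta-\beta})$.
- In Step 2, a successor of weight $w$ receives variance $v'=vw^{\alpha-2}\ge v/\gamma$, and $(v')^{-\beta}=v^{-\beta}w^\alpha$. In either case of (5), its cost norm is at most $c_0+\Lambda v^{-\beta}w^\alpha(2-\kappa x)$. By (1) and the first inequality of Lemma 4.2, these calls contribute at most $Kc_0+\Lambda v^{-\beta}(2-\kappa x)$.
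- Step 3 runs only if $\mathrm{gap}(s)\le4v^\eta$. It evaluates $M_j$ an expected $O(\rho^j)$ times, and $\sum_j\rho^j2^{j\beta}<\infty$. By (5) and the third inequality of Lemma 4.2, it contributes at most $C_1v^{\eta/q}(c_0+\Lambda v^{-\beta})$.

Since $1\le v^{\eta-\beta}\le xv^{-\beta}$, the total is at most
$$\Lambda v^{-\beta}\Big(2-\kappa x+C_1v_0^{\eta/q}x+\frac{C_2(1+c_0)}{\Lambda}\,x\Big),$$
where $C_1,C_2$ do not depend on $v_0,c_0,\Lambda$. Choose $v_0$ with $C_1v_0^{\eta/q}\le(\kappa-1)/2$. This fixes $v_1$ and $c_0$. Then choose $\Lambda\ge2C_2(1+c_0)/(\kappa-1)$, which proves (5).

**Removing the truncation.** Which calls are made depends only on the rewards and coins, and not on values returned by Est. By monotone convergence, (5) holds without truncation. Every call expands a state, so the recursion terminates almost surely. The truncated outputs therefore eventually equal the true output. Given the rewards they are bounded in $L^2$, so the mean and the variance bound pass to the limit. ∎

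### A.4 Proof of Theorem 4.5

For $g\ge H$, let Conf return $0$ at no cost. For $g<H$, the identity $\mu(1-\beta)=2\beta$ shows that $g^{-\mu}\le(\ell/g^2)^\beta$ exactly when $g^{-\mu}\le\ell$. In that case, use Prune.

Otherwise $\ell\le(\ell/g^2)^\beta$. Let $\ell_*$ be a large constant. If $\ell\le\ell_*$, return Est$(s,g^2e^{-\ell})$. Chebyshev's inequality gives the error bound, and the cost norm is at most $C(\ell_*)g^{-2\beta}$.

If $\ell>\ell_*$, run Prune$(s,\tau)$, where $\tau$ is the largest power of $\gamma$ not exceeding $\ell^{-1/\alpha}$. By (W2), each policy subtree of the result has at most $D\ell$ states, for a constant $D$. There are at most $A^{D\ell}$ such subtrees, since each is determined by its list of actions in breadth-first order. Set
$$y=\ell(1+D\log4A),\qquad\sigma=g/(8\tau y).$$

At each leaf $u$, form the intervals
$$I_j=\mathrm{Conf}(u,2^j\sigma,2^j)+[-2^j\sigma,\,2^j\sigma],\qquad j\ge0.$$
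Only finitely many require any work. Estimate $V^\star(u)$ by a point of $\bigcap_{i\ge j}I_i$, for the least $j$ that makes this set nonempty. This way of combining intervals appears in Devroye et al. (2016). Return the value obtained by backing up the leaf estimates.

We have $\sigma=\Theta(g\ell^{1/\mu})$, so $\sigma\ge2g$ when $\ell_*$ is large. The recursion is therefore finite, and we may use induction on $\lceil\log_2(H/g)\rceil$.

**Bounding the error.** Fix the rewards, and let $e_u$ be the absolute error at leaf $u$. If all $I_i$ with $i\ge j$ contain $V^\star(u)$, then $e_u\le2^{j+1}\sigma$. Thus $\mathbb P(e_u>2^{j+1}\sigma)\le2\exp(-2^j)$, and
$$\mathbb E\exp\big(e_u/(8\sigma)\big)\le\exp(1/4)+2\sum_{j\ge0}\exp(-2^{j-1})<4.$$

Backing up the true leaf values gives $V^\star(s)$. So the error at $s$ is at most $\tau\max\sum_ue_u$, where the sum runs over the leaves of a policy subtree and the maximum over such subtrees. The $e_u$ are independent. By a union bound and Markov's inequality, the error exceeds $8\sigma\tau y=g$ with probability at most $(4A)^{D\ell}e^{-y}=e^{-\ell}$.

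**Bounding the cost.** Assume the bound $\Lambda'(\ell/g^2)^\beta$ for the recursive calls. Treating $2^j\le\ell_*$ and $2^j>\ell_*$ separately, the cost norm at one leaf is at most
$$\big(C'(\ell_*)+C\Lambda'\ell_*^{-\beta}\big)\sigma^{-2\beta}.$$
By (2), the leaves together cost $O(\ell)$ times this, and Prune costs $O(\ell)$. Also $\ell\sigma^{-2\beta}=\Theta((\ell/g^2)^\beta)$. The total is at most
$$\big(C''(\ell_*)+C_3\Lambda'\ell_*^{-\beta}\big)(\ell/g^2)^\beta,$$
with $C_3$ independent of $\ell_*$ and $\Lambda'$. Choose $\ell_*$ so that $C_3\ell_*^{-\beta}\le1/2$. Then choose $\Lambda'\ge2C''(\ell_*)$, large enough to cover the nonrecursive cases. ∎

### A.5 Proof of Theorem 4.6

Take $q=1$ until the last step. Say that stage $k$ *fails* if some successor estimate has error above $g_k$. Given the rewards, the stages use independent coins. Stage $0$ never fails, and stage $k\ge1$ fails with probability at most $8^{k-m}/4$.

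**Bounding the regret.** If stages $0,\dots,k$ do not fail, the optimal action stays active and every survivor has $\Delta\le4g_k$. A suboptimal action with $\Delta\le\delta$ exists only if $\mathrm{gap}(s)\le\delta$. Splitting by the first failed stage, the regret given the rewards is at most
$$4g_m\mathbf 1\{\mathrm{gap}(s)\le4g_m\}+\sum_{k=1}^m8^{k-m}\,8g_k\mathbf 1\{\mathrm{gap}(s)\le8g_k\}.$$
By Lemma 4.2 with constant $X_u$, its norm is $O(\sum_k8^{k-m}g_k^2)=O(\epsilon)$.

**Bounding the cost.** A stage $i$ that does not fail ends the search if $\mathrm{gap}(s)>4g_i$. Hence, given the rewards, stage $k\ge1$ runs with probability at most
$$\sum_{j=1}^k4^{j-k}\mathbf 1\{\mathrm{gap}(s)\le8g_j\}.$$
Since $\sum_{j\le k}4^{j-k}g_j\le2g_k$, Lemma 4.2 and Theorem 4.5 bound the cost norm by (3).

Let $\ell=\log(1/\epsilon)$, so that $m$ and all $\ell_k$ are $O(\ell)$.

- If $\alpha<1/2$, then $\sum_kg_k^{1-\mu}=O(1)$. This also covers $m=\infty$ with Prune, which never fails.
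- If $1/2\le\alpha<2/3$, use the first term of the minimum for $g_k\ge\ell^{-1/\mu}$ and the second term otherwise. The sum is $O(\log\ell)$ for $\mu=1$, and $O(\ell^{1-1/\mu})=O(\ell^{2-1/\alpha})$ for $\mu>1$.
- If $\alpha=2/3$, the sum is at most $\sum_k\ell_k^{1/2}=O(\ell^{3/2})$.
- If $\alpha>2/3$, the sum is $O\big(g_m^{1-2\beta}\sum_{j\ge0}(j+1)^\beta2^{-j(2\beta-1)}\big)=O(\epsilon^{1/2-\beta})$.

**Acting at every state.** Let $b_s$ be either the regret or the cost at $s$, given the rewards. Let $Y^n_s$ be its expected discounted sum over $n$ steps from $s$, again given the rewards. Stage $0$ ensures that every chosen action has $\Delta\le4g_0$. Lemma 4.2 with $X_u=w(s,u)Y^n_u$ gives
$$\sup_s\|Y_s^{n+1}\|_s\le\sup_s\|b_s\|_s+\gamma(1+4A^3\phi g_0)\sup_s\|Y_s^n\|_s.$$
The coefficient is below $1$, so the infinite sum has norm $O(\sup_s\|b_s\|_s)$. The expected discounted sum of the $\Delta(s_t,a_t)$ telescopes to the loss in return. This proves part 2.

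**Imposing a fixed budget.** Take $q=3/\beta$ and $N_k=\lceil g_k^{-2\beta}2^{\beta(m-k)}\rceil$. At every stage $k\ge0$, estimate $V^\star(u)$ by a median of $\lceil8\ell_k\rceil$ runs of Est$(u,g_k^2/8)$. Abort each run, returning $0$, if it needs more than $N_k$ expansions. The total budget is $O(\sum_k\ell_kN_k)=O(\epsilon^{-\beta})$.

By Theorem 4.4 and Markov's inequality for the $q$-th moment, the cost of a run given the rewards exceeds $N_k/8$ with probability $O(8^{k-m})$. Otherwise each run is accurate with probability at least $3/4$, and by Hoeffding's inequality the median fails with probability at most $e^{-\ell_k}$. So stage $k$ fails with probability $O(8^{k-m})$.

Think of the estimates for all stages as computed in advance. Failures then depend only on the coins and the successors' subtrees. Given these, $\mathbb P(\mathrm{gap}(s)\le\delta)\le A^2\phi\delta$. Splitting by the first failed stage as above gives regret $O(H8^{-m}+\sum_k8^{k-m}g_k^2)=O(\epsilon)$. ∎

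### A.6 Proof of Theorem 5.1

Let $\tau$ be the largest power of $\gamma$ with $\tau^{-\alpha}\ge4n$. For $1\le t\le c_2\sqrt n$, where $c_2\le1$ is a small constant, put $g=t\tau\sqrt n\le1$. We show that
$$\mathbb P(T>n)\le c_3g\quad\Longrightarrow\quad\text{regret}\ge c_4g^2e^{-C_4t^2}.\tag{6}$$

Call $u$ a *cut state* if its weight from $s_0$ is at most $\tau$ and its parent's weight is greater. Cut states have weight $\Theta(\tau)$. Their values $X_u=V^\star(u)$ are i.i.d. with a continuous distribution function $F$. They are independent of the $\sigma$-field $\mathcal G$ generated by the rewards at states of weight above $\tau$.

**Finding a near-tie.** Let $I_a$ be the set of leaves of Prune$(s_0,\tau)$ below root action $a$. It is a $\mathcal G$-measurable set of cut states. By (2), there is a constant $D\ge1$ with $\mathbb P(|I_a|\le Dn)\ge1/2$.

Given $\mathcal G$, the value $Q_a=Q^\star(s_0,a)$ is obtained by backing up $(X_u)_{u\in I_a}$. Changing one coordinate changes it by at most $H\tau$. The Efron–Stein inequality gives
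$$\mathrm{Var}(Q_a\mid\mathcal G)\le|I_a|H^2\tau^2.\tag{7}$$

Let $Y_a=\mathbb E[Q_a\mid\mathcal G]$. Prune treats the root actions separately, so the pairs $(Y_a,|I_a|)$ are i.i.d. Choose $y\in[0,H]$ such that both
$$\{|I_a|\le Dn,\ Y_a\le y\}\quad\text{and}\quad\{|I_a|\le Dn,\ Y_a\ge y\}$$
have probability at least $1/4$. Partition $[y,H]$ into at most $2H/g$ intervals of length at most $g$.

Let $\mathcal E\in\mathcal G$ be the event that all $|I_a|\le Dn$, that $Y_1$ and $Y_2$ lie in the same interval, and that $Y_a\le y$ for $a\ge3$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E)\ge4^{-A}g/(2H)=:2c_3g.$$

Assume the premise of (6), and condition on $\mathcal E$ from now on. Fix $x_1<x_2$ with $1-F(x_1)\le1/(16D)$ and $p:=1-F(x_2)>0$. Consider three events.

1. $T\le n$. This has probability at least $1/2$.
2. $\Delta(s_0,1)$ and $\Delta(s_0,2)$ are both at most $D'g$. For a large constant $D'$, this has probability at least $7/8$, by (7) and Chebyshev's inequality.
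3. At most $n$ states of $I_1\cup I_2$ have $X_u>x_1$. This has probability at least $7/8$, by Markov's inequality.

All three hold with probability at least $1/4$.

**Perturbing the unseen subtrees.** Let $\mathcal H$ be generated by $\mathcal G$, the planner's coins, and the entire subtrees of the cut states it expands. The output $\hat a$ is $\mathcal H$-measurable. Given $\mathcal H$, the subtrees of the other cut states are independent and have their original law.

Let $b$ be the least element of $\{1,2\}\setminus\{\hat a\}$. Set $\theta=D''t/\sqrt n$, with $D''$ a large constant and $c_2\le1/D''$. Independently for each unexpanded $u\in I_b$, with probability $\theta$, draw a fresh subtree at $u$ and keep whichever of the two has the larger value.

The resulting law $\mathbb P'$ has density
$$Z=\prod_{u\in I_b\text{ unexpanded}}\big(1+\theta(2F(X_u)-1)\big)$$
with respect to the original one. Given $\mathcal H$, the variables $2F(X_u)-1$ are independent and uniform on $[-1,1]$. Hence
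$$\mathbb E[Z^2\mid\mathcal E]\le(1+\theta^2)^{Dn}\le e^{C_4t^2},\qquad C_4=D(D'')^2.$$

Suppose the three events hold in the original tree. Consider the policy subtree that takes $b$ and then acts optimally down to the cut. Its leaves lie in $I_b$ and satisfy $\sum w^\alpha=1$, so there are at least $4n$ of them. At least $2n$ are unexpanded and have value at most $x_1$.

Each of these independently gains at least $x_2-x_1$ with probability at least $\theta p$. If $D''\ge4/p$, Chebyshev's inequality shows that at least $\theta pn$ of them gain this much, with probability at least $1/2$. No value decreases, so $Q_b$ then rises by $\Omega(\theta n\tau)=\Omega(D''g)$. Choose $D''$ to make the rise at least $(D'+1)g$. Since $Q_{\hat a}$ is unchanged,
$$\mathbb P'\big(\Delta(s_0,\hat a)\ge g\mid\mathcal E\big)\ge1/8.$$

By Cauchy–Schwarz, the same event has conditional probability at least $e^{-C_4t^2}/64$ under the original law. Multiplying by $g\,\mathbb P(\mathcal E)$ proves (6).

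**Choosing the scale.** Put $R=n^{-1/\beta}/\epsilon$ and
$$t^2=\min\{c_2^2n,\ (\log R)/(2C_4)\}.$$
For suitable $c,C$, the range $C\le n\le c\,\epsilon^{-\beta}$ makes $n$ and $R$ exceed any prescribed constants. In particular, $t\ge1$. Since $\tau^2n=\Theta(n^{-1/\beta})$,
$$c_4g^2e^{-C_4t^2}=\Omega(\epsilon\sqrt R),$$
which exceeds $\epsilon$ once $R$ is large. The premise of (6) must therefore fail, and $\mathbb P(T>n)>c_3g=\Omega(t\,n^{-1/(2\beta)})$. ∎
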